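\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ud}{u^{\rm d}}
\newcommand{\yd}{y^{\rm d}}
\newcommand{\wdat}{w^{\rm d}}
\DeclareMathOperator{\ColSpan}{ColSpan}

\title{Data-Driven Predictive Control for Linear Time-Periodic Systems\\ of Unknown but Bounded Period}
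\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study predictive control of a reachable discrete-time linear time-periodic (LTP) system with $m$ inputs from noise-free data, when only upper bounds $n$ on the state dimension and $P$ on the period are available. Our main result is a fundamental lemma in which the period is found from the data by solving linear equations. For trajectories of length $K>nP$, almost every input of length $(mP+1)(K+nP)-1$ works for all such systems and all initial states at once. No shorter input does, even if the period is known to be $P$. Once a period $T\ge2$ has been found, the phase of the running system is determined by $(n+1)T-1$ online samples under almost every input, and this number is optimal in the worst case. Consequently, with an initial horizon of at least $nP$, periodic Data-enabled Predictive Control (DeePC) and Subspace Predictive Control (SPC) reproduce Model Predictive Control (MPC) without being given the period or the phase.
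\end{abstract}

\section{Introduction}

A \emph{model-based} controller is designed from equations of the plant, and a \emph{data-driven} controller from a record of its inputs and outputs. Data-driven designs still use prior information, and it is natural to ask how much of it can be dropped, and at what cost in data.

For \emph{Model Predictive Control (MPC)} of linear time-invariant (LTI) systems, \emph{behavioral systems theory} gives a precise answer. By the \emph{Fundamental Lemma} \cite{Willems,vanWaarde2020}, the windows of one sufficiently excited trajectory of a controllable system span all trajectories of the same length. This is why DeePC \cite{Coulson} and SPC \cite{Favoreel} agree with MPC on exact data \cite{Coulson,Fiedler}. Shakouri, van Waarde and Camlibel \cite{Shakouri} showed that the excitation condition is also necessary if one input must serve all controllable systems; see also \cite{Markovsky}. Experiments that adapt to the measured output can be shorter \cite{Camlibel}.

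Li, Simpson-Porco and Smith \cite{Li} extended the lemma to \emph{linear time-periodic (LTP)} systems by lifting, and proved that periodic versions of DeePC and SPC agree with MPC. Their guarantee assumes that the period is known and that a heuristic ``index test'' has returned the correct phase. They list the removal of the first assumption and a guarantee for the test as open problems. The period is also given in the repetitive controller of \cite{Dinkla} and in the identification methods \cite{Yin,Okajima}. The recent lemma in \cite{Breukelman} concerns periodic signals of LTI systems, again with known period.\footnote{A thesis on the fundamental lemma for periodic behaviors \cite{Tong} is cited in \cite{Shakouri}. We have not been able to consult it.} If only a bound $P$ is known, one can apply \cite{Li} with the period $\operatorname{lcm}(1,\dots,P)$, but the experiment is then exponentially long in $P$. For a periodic \emph{signal}, the number of samples needed to find the period follows from the theorem of Fine and Wilf \cite{FineWilf}; see also \cite{Tenneti}. There, not knowing the period roughly doubles the record. We show that for LTP \emph{systems} it need not lengthen the record at all.

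\emph{Contributions:} We consider reachable LTP systems with $m$ inputs, at most $n\ge1$ states and period at most $P$. All data are noise-free, and offline inputs are fixed in advance. In Section \ref{SEC:Beh} we show that, for a known period $T$, excitation of order $K+nT$ is necessary and sufficient for an input to yield all trajectories of length $K$ for every such system. We then remove the knowledge of the period (Theorem \ref{THM:Main}). For $K>nP$ the shortest such input has exactly $(mP+1)(K+nP)-1$ samples, the same as for known period $P$. For $K\le nP$ we determine this length within a factor of two. In Section \ref{SEC:Alg} we prove that the index test succeeds, for almost every warm-up input, with the least possible worst-case number of samples (Theorem \ref{THM:Index}). For initial horizons of at least $nP$, this gives the equivalence with MPC without either assumption of \cite{Li} (Theorem \ref{THM:Perf}). The record is at least $mP(P-1)$ samples shorter than the one required in \cite{Li} for order $n$ and known period $P$. Shorter initial horizons, down to the lag, are covered by a variant with a longer warm-up (Proposition \ref{PROP:Short}).

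\emph{Notation:} We write $[M_1;M_2]$ for vertical stacking, $M^\dagger$ for the pseudo-inverse, and $z_{[s,t)}:=[z_s;\dots;z_{t-1}]$. The shift is $(\sigma z)_t:=z_{t+1}$. The space of real $T$-periodic sequences on $\mathbb{Z}$ is $V_T$. The integers $m,p,n,P,K$ are positive. Real numbers are \emph{algebraically independent} if no nonzero polynomial over $\rat$ vanishes on them. This holds for the entries of almost every vector.

The proofs are collected in the Appendix.

\section{Linear Time-Periodic Systems and Their Input-Output Equations}
\label{SEC:LTP}

Consider the system
\begin{equation}\label{Eq:Sys}
\Sys:\qquad x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t,
\end{equation}
with $x_t\in\real^{n_t}$, $u_t\in\real^m$ and $y_t\in\real^p$. It is an LTP \emph{model of period $S$} if $n_t$ and the four matrices are $S$-periodic. The dimension may vary with $t$, as it does in minimal periodic realizations \cite{Bittanti}. Let $\Phi_s^t:=A_{t-1}\cdots A_s$.

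The \emph{behavior} $\B_{[s,t)}$ is the space of trajectories $w_{[s,t)}:=[u_{[s,t)};y_{[s,t)}]$ generated from arbitrary states $x_s$. The \emph{lag} at time $s$ is the least $L\ge1$ such that every zero-input response that starts at $s$ and vanishes for $L$ steps vanishes forever. These notions agree with those of \cite{Li}.

A signal or solution is \emph{from rest} if it is zero for all sufficiently negative times. The system is \emph{reachable at $t$} if every $x_t$ is attained by a solution from rest, and \emph{reachable} if this holds for all $t$. Solutions from rest define an input-output operator $y=Gu$. The \emph{fundamental period} is the least $T\ge1$ with $G\sigma^T=\sigma^TG$.

\begin{definition}[Model Class]
For fixed $m$ and $p$, the class $\Sigma(n,P)$ consists of the reachable LTP models of period at most $P$ with $n_t\le n$ for all $t$.
\end{definition}

\begin{remark}[Reachability]
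Controllability is defined in \cite{Li} by patching trajectories on half-lines. That definition admits $x_{t+1}=0$, $y_t=x_t$, for which data started at $x_0=0$ never span the behavior. In general, data started from rest span only trajectories with reachable initial state. Hence, once unobservable states are removed, reachability is necessary for a fundamental lemma that holds for all initial states and for windows as long as the lag.
\end{remark}

Lifting requires the period, so we work with difference operators instead. An \emph{operator of degree at most $d$} has the form
\[
(Fu)_t=\textstyle\sum_{k=0}^dF_{t,k}\,u_{t+k}.
\]
Its \emph{coefficient sequences} are the scalar entries of the maps $t\mapsto F_{t,k}$. It is \emph{$S$-periodic} if they lie in $V_S$, or equivalently if it commutes with $\sigma^S$. The following facts belong to standard periodic realization theory (cf.\ \cite{Bittanti}). We prove them in the form that we need.

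\begin{lemma}[Input-Output Equation]\label{LEM:IO}
\leavevmode
\begin{enumerate}[(i)]
\item A system in $\Sigma(n,P)$ with fundamental period $T$ has a reachable model of period $T$ with $n_t\le n$, the same operator $G$ and the same behavior.
\item For every model of period $S$ with $n_t\le n$, there are a monic scalar polynomial $a$ of degree $n$ and an $S$-periodic operator $F$ of degree at most $nS$ such that
\begin{equation}\label{Eq:IO}
(a(\sigma^S)y)_t=(Fu)_t
\end{equation}
for every $t$ and every trajectory on $[t,t+nS]$. The operators $F$ and $G$ commute with the same shifts.
\end{enumerate}
\end{lemma}

From now on, a system in $\Sigma(n,P)$ is represented by a model as in (i). By \eqref{Eq:IO}, its lag is at most $nT\le nP$.

\section{Behavioral Systems Theory for Systems of Unknown Period}
\label{SEC:Beh}

Let $\wdat=\wdat_{[0,J)}$ be a recorded trajectory. For $z=\ud$ or $z=\wdat$, let $\Hk_K^{T,\theta}(z)$ be the matrix whose columns are the windows $z_{[t,t+K)}$ with $0\le t\le J-K$ and $t\equiv\theta\pmod T$. We seek conditions for
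\begin{equation}\label{Eq:Span}
\ColSpan\Hk_K^{T,\theta}(\wdat)=\B_{[\theta,\theta+K)}.
\end{equation}

\subsection{The Exact Order of Excitation for a Known Period}

\begin{definition}[Periodic Persistent Excitation]
The input $\ud$ is \emph{$T$-periodically persistently exciting ($T$-p.p.e.) of order $M$ at phase $\theta$} if $\Hk_M^{T,\theta}(\ud)$ has full row rank.
\end{definition}

For $\theta=0$ this is the definition of \cite{Li}, where \eqref{Eq:Span} is obtained for systems of order $n$ from excitation of order $(\lceil K/T\rceil+n)T$. Excitation of one order implies excitation of all lower orders.

\begin{lemma}\label{LEM:Count}
If $\ud$ is $T$-p.p.e.\ of order $M$ at all phases, then $J\ge(mT+1)M-1$. The converse holds if the entries of $\ud$ are algebraically independent.
\end{lemma}

\begin{theorem}[Fundamental Lemma, Known Period]\label{THM:Known}
\leavevmode
\begin{enumerate}[(i)]
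\item Let $\Sys$ be a model of period $T$ that is reachable at $\theta$, with $n_\theta\le n$. If $\ud$ is $T$-p.p.e.\ of order $K+nT$ at phase $\theta$, then \eqref{Eq:Span} holds.
\item If $\ud$ is not $T$-p.p.e.\ of order $K+nT$ at phase $\theta$, then \eqref{Eq:Span} fails for some initial state of some reachable model with period and fundamental period $T$ and with $n_t\equiv n$.
\item If $\ud$ is not $T$-p.p.e.\ of order $2nT+1$ at phase $\theta$, then two such models with different behaviors produce the same record under $\ud$.
\end{enumerate}
\end{theorem}

Part (i) adapts the Cayley--Hamilton argument of \cite{vanWaarde2020}. Part (ii) is the periodic counterpart of \cite[Thm.~4]{Shakouri}, and uses the same idea of building a system from a recurrence satisfied by the input.

\subsection{A Fundamental Lemma for an Unknown Period}

\begin{definition}[Period Test]
An integer $S\ge1$ is \emph{accepted} if there are a monic polynomial $\bar a$ of degree $n$ and an $S$-periodic operator $\bar F$ of degree at most $nS$ such that
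\begin{equation}\label{Eq:Test}
(\bar a(\sigma^S)\yd)_t=(\bar F\ud)_t,\qquad 0\le t<J-nS.
\end{equation}
The \emph{estimated period} $\widehat T$ is the least accepted integer.
\end{definition}

For each $S$, \eqref{Eq:Test} is a linear system in $n+pmS(nS+1)$ unknowns. Define
\[
J_P(K):=(mP+1)(K+nP)-1.
\]

\begin{theorem}[Fundamental Lemma, Unknown Period]\label{THM:Main}
Let $K>nP$.
\begin{enumerate}[(i)]
\item If $J\ge J_P(K)$, there is a nonzero polynomial $\pi$ on $\real^{mJ}$ with the following property. If $\pi(\ud)\ne0$, then for every $\Sys\in\Sigma(n,P)$ and every initial state, $\widehat T$ is the fundamental period of $\Sys$ and
\[
\ColSpan\Hk_{K'}^{\widehat T,\theta}(\wdat)=\B_{[\theta,\theta+K')}
\qquad\text{for all }\theta\in\mathbb{Z},\ 1\le K'\le K.
\]
\item If $J<J_P(K)$, no input has this property, even for the systems of fundamental period exactly $P$. If $J<J_P(nP+1)$, then for every input two such systems with different behaviors produce the same record.
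\end{enumerate}
\end{theorem}

Thus $J_P(nP+1)=2mnP^2+(m+2n)P$ is the exact length of the shortest input from which every behavior in the class can be recovered by any method. It is the same whether the period is known to equal $P$ or only to be at most $P$. For $K\le nP$, Lemma \ref{LEM:Count} and Theorem \ref{THM:Known}(ii) still give the lower bound $J_P(K)$ for \eqref{Eq:Span} at all phases, while $J_P(nP+1)<2J_P(K)$ samples suffice.

We outline why a short record is enough. Suppose that $S$ is accepted and is smaller than the fundamental period $T$. The scalar operators $a(\sigma^T)$ and $\bar a(\sigma^S)$ commute, so the output can be eliminated from \eqref{Eq:IO} and \eqref{Eq:Test}. This gives
\begin{equation}\label{Eq:E}
(E\ud)_t=0\quad\text{for }0\le t<J-n(T+S),
\qquad E:=\bar a(\sigma^S)F-a(\sigma^T)\bar F.
\end{equation}
The period of $E$ may be as large as $TS$, but its coefficient sequences lie in $V_T+V_S$, which has dimension less than $2P$. To reach the exact length, we also use that $E$ ranges over a smaller linear space once $a$ and $\bar a$ are fixed. The difficulty is that the $2n$ coefficients of these polynomials may depend on the input. We show that this dependence amounts to erasing at most $2n$ of the equations in \eqref{Eq:E}, and we compensate with a version of the Fine--Wilf theorem that tolerates erasures.

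\begin{lemma}[Two Periods with Erasures]\label{LEM:FW}
Let $S<T$, $g:=\gcd(T,S)$ and $0\ne c\in V_T+V_S$. Then $c$ has
\begin{enumerate}[(i)]
\item a nonzero value among any $T+S-g$ consecutive times \textup{\cite{FineWilf}}, and
\item at least $j$ nonzero values among any $jT$ consecutive times, for every $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Separation of Periods]\label{LEM:Key}
Let $S<T$ and $g:=\gcd(T,S)$. Let the entries of $\ud$ be algebraically independent, with
\begin{equation}\label{Eq:JTS}
J\ge mn(T^2+S^2)+mT+(m-1)(S-g)+n(3T+S).
\end{equation}
Let $a,\bar a$ be real monic polynomials of degree $n$. Let $F$ and $\bar F$ be $T$- and $S$-periodic operators of degrees at most $nT$ and $nS$, respectively. Then \eqref{Eq:E} implies $E=0$.
\end{lemma}

\subsection{A Verifiable Excitation Condition}

An input drawn from any probability density satisfies $\pi(\ud)\neq0$ almost surely. Somewhat longer inputs can be certified by a rank test.

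\begin{definition}[Joint Excitation]
The input $\ud$ is \emph{$(T,S)$-exciting of order $M$} if $E=0$ is the only scalar-valued operator of degree less than $M$, with coefficient sequences in $V_T+V_S$, such that $(E\ud)_t=0$ for $0\le t\le J-M$.
\end{definition}

This is a full-rank condition on a matrix with $mM\dim(V_T+V_S)$ rows, built from $\ud$ alone.

\begin{proposition}\label{PROP:Cert}
Let $P\ge2$.
\begin{enumerate}[(i)]
\item If $\ud$ is $(T,S)$-exciting of order $n(T+S)+1$ for all $S<T\le P$, then $\widehat T$ is the fundamental period for every $\Sys\in\Sigma(n,P)$ and every initial state.
\item Let $K>nP$, let $M\ge K+nP$ be prime, and put $h:=2P-2$ and $J:=(mh+1)M-1$. Let $\ud_{jM-1}$ be the $\lceil j/h\rceil$-th unit vector for $j=1,\dots,mh$, and let $\ud_t=0$ otherwise. This input has the property in Theorem \ref{THM:Main}(i).
\end{enumerate}
\end{proposition}

By Bertrand's postulate, the binary input in (ii) can be chosen with at most $4J_P(K)$ samples.

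\section{Data-Driven Model Predictive Control with Unknown Period and Phase}
\label{SEC:Alg}

\subsection{Horizons and Offline Data Collection}

At time $t$ the controller uses the last $L$ samples to predict the next $N$. Unless stated otherwise we take $L\ge nP$, which bounds the lag of every system in $\Sigma(n,P)$. We put $K:=L+N$, record $J_P(K)$ samples with an input as in Theorem \ref{THM:Main}(i), and compute the fundamental period $T=\widehat T$.

For comparison, with known period $T$ and order $n$, the algorithm of \cite{Li} requires excitation of order $H:=(\lceil(K+T-1)/T\rceil+n)T$ at phase $0$. This needs $mH$ columns, and hence at least
\begin{equation}\label{Eq:Old}
(mT+1)H-T\ \ge\ J_T(K)+mT(T-1)
\end{equation}
samples.

\subsection{Warm-Up Process}

We restart the clock for online operation. Online time $t$ corresponds to model time $\theta_*+t$, where the \emph{phase} $\theta_*\in\{0,\dots,T-1\}$ and the initial state are unknown. For $T=1$ there is nothing to determine. For $T\ge2$ we record $N_{\rm w}:=(n+1)T-1$ samples, and \emph{retain} $\theta\in\{0,\dots,T-1\}$ if
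\begin{equation}\label{Eq:Index}
w_{[t,t+nT+1)}\in\ColSpan\Hk^{T,\theta+t}_{nT+1}(\wdat),\qquad 0\le t\le T-2.
\end{equation}
This is the noise-free index test of \cite{Li}, with windows of length $nT+1$ and $T-1$ iterations. Eliminating hypotheses by compatibility with data is also the basis of mode detection in \cite{Eising}.

For $\theta\ne\theta'$, let $\mathcal A_{\theta,\theta'}\subseteq\real^{mN_{\rm w}}$ be the set of inputs for which some output makes \eqref{Eq:Index} hold for both $\theta$ and $\theta'$. It is a subspace, computable from the offline record by linear algebra.

\begin{theorem}[Index Test]\label{THM:Index}
Let $2\le T\le P$.
\begin{enumerate}[(i)]
\item Let $\Sys\in\Sigma(n,P)$ have fundamental period $T$, and let \eqref{Eq:Span} hold at all phases for windows of length $nT+1$. Then every $\mathcal A_{\theta,\theta'}$ is a proper subspace. For a warm-up input outside their union, the test retains $\theta_*$ and nothing else, whatever the phase and the initial state.
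\item There is a system in $\Sigma(n,P)$ of fundamental period $T$ for which no deterministic procedure finds the phase, for all phases and initial states, from $N_{\rm w}-1$ samples. This holds even if the model is known and the input is chosen by feedback.
\end{enumerate}
\end{theorem}

\subsection{Online Control Process}

Let $\widehat\theta$ be the retained phase, with $\widehat\theta=0$ if $T=1$. At time $t$, partition
$\Hk_{L+N}^{\widehat T,\widehat\theta+t-L}(\wdat)=[U_{\rm p};U_{\rm f};Y_{\rm p};Y_{\rm f}]$
into $L$ past and $N$ future samples. Write $u_{\rm p}:=u_{[t-L,t)}$ and $y_{\rm p}:=y_{[t-L,t)}$. Given a reference $r$ and weights $Q\succeq0$ and $R\succ0$, we minimize
\[
\textstyle\sum_{i=t}^{t+N-1}\|y^*_i-r_i\|_Q^2+\|u^*_i\|_R^2
\]
over future trajectories $(u^*,y^*)$ with $u_i^*\in\mathcal U$ and $y_i^*\in\mathcal Y$, subject to one of the constraints
\begin{align}
&[U_{\rm p};U_{\rm f};Y_{\rm p};Y_{\rm f}]\,\gamma=[u_{\rm p};u^*;y_{\rm p};y^*]\ \text{ for some }\gamma,\tag{P-DeePC}\\
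&y^*=Y_{\rm f}\,[U_{\rm p};U_{\rm f};Y_{\rm p}]^\dagger\,[u_{\rm p};u^*;y_{\rm p}],\tag{P-SPC}\\
&y^*\text{ is the response of \eqref{Eq:Sys} to $u^*$ from the true current state.}\tag{MPC}
\end{align}
The first two are the controllers of \cite{Li}, here built with the estimated period and phase.

\subsubsection*{Performance Guarantee}

\begin{theorem}\label{THM:Perf}
Let $\Sys\in\Sigma(n,P)$, $L\ge nP$ and $N\ge1$. Assume that
\begin{enumerate}[(i)]
\item the offline input is as in Theorem \ref{THM:Main}(i) with $K=L+N$, and
\item if $\widehat T\ge2$, the warm-up input lies in none of the subspaces $\mathcal A_{\theta,\theta'}$.
\end{enumerate}
Then for all offline and online initial states, every phase $\theta_*$, and every $t\ge\max\{L,N_{\rm w}\}$, the problems P-DeePC, P-SPC and MPC have the same feasible trajectories and the same optimal trajectories.
\end{theorem}

\subsubsection*{Short Initial Horizons}

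If the lag is known to be small, one may prefer $L<nP$ and a shorter record. The choice among periods can then be postponed to the warm-up. Let $\Pi^{S,\phi}$ be the one-step matrix $Y_{\rm f}[U_{\rm p};U_{\rm f};Y_{\rm p}]^\dagger$ formed from $\Hk_{L+1}^{S,\phi}(\wdat)$. Each pair $0\le\theta<S\le P$ defines a \emph{candidate recursion}
\begin{equation}\label{Eq:Cand}
y_t=\Pi^{S,\theta+t-L}\,[u_{[t-L,t+1)};y_{[t-L,t)}].
\end{equation}
As in \cite{Dinkla}, a one-step predictor can be iterated over the prediction horizon.

\begin{proposition}\label{PROP:Short}
Let $\Sys\in\Sigma(n,P)$ have lag at most $L$ at all times. Let $\ud$ be $S$-p.p.e.\ of order $L+1+nS$ at all phases for all $S\le P$, as is almost every input of length $J_P(L+1)$. Consider a warm-up of
\[
N_{\rm w}':=L+\big(n+(m+p)L+2\big)P
\]
samples. There are finitely many proper subspaces, depending only on $\Sys$ and $\wdat$, such that the following holds for every warm-up input outside them, every phase and every initial state. Some candidate satisfies \eqref{Eq:Cand} for $L\le t<N'_{\rm w}$, and iterating any such candidate gives exactly the constraint \textup{(MPC)}, for every $N$ and all $t\ge N'_{\rm w}$.
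\end{proposition}

\section{An Example}

The mass-spring-damper study in \cite{Li} has $m=3$, $n=6$, $T=5$ and $L=N=30$. We evaluate the bounds for a noise-free reachable plant of this size. With the period given, \eqref{Eq:Old} requires $1515$ samples. If one knows only that $T\le5$ and applies \cite{Li} with the common period $60$, it requires $86820$ samples. Theorem \ref{THM:Perf} uses only the bound $T\le5$ and requires $J_5(60)=1439$ samples. The phase is then determined by the first $34$ online samples.

\section{Conclusion and Future Work}

For reachable LTP systems, exact data and windows longer than $nP$, a bound $P$ on the period can replace the period itself with no increase in the worst-case length of the experiment. The phase can then be found from an optimal number of online samples, and the resulting controllers coincide with MPC. In the noise-free case, this removes the known-period assumption of \cite{Li} and supplies the guarantee for the index test that was asked for there.

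Three questions remain. For $K\le nP$, our bounds on the length needed for \eqref{Eq:Span} differ by a factor of up to two. The explicit input of Proposition \ref{PROP:Cert} is longer than the generic one. Finally, we have not studied the conditioning of the two tests, which would govern their performance on noisy data.

\section*{Appendix: Proofs}

A nonzero polynomial in $\sigma$ is injective on signals from rest, as one sees from the first nonzero sample. We use this fact without further mention.

\begin{proof}[Proof of Lemma \ref{LEM:IO}]
(i) Let $\mathcal X_t$ be the space of zero-input responses $y_{[t,\infty)}$, so that $\dim\mathcal X_t\le n$. By reachability, it consists of the sequences $(Gu)_{[t,\infty)}$ with $u$ from rest and zero on $[t,\infty)$. Hence $\mathcal X_{t+T}=\mathcal X_t$. Take as the new state the zero-input response $\chi_t\in\mathcal X_t$ of $x_t$. Then $y_t$ is the first sample of $\chi_t$ plus $D_tu_t$. Also, $\chi_{t+1}$ is the shift of $\chi_t$ plus the response on $[t+1,\infty)$ to the pulse $u_t$. These maps are determined by $G$, so they are $T$-periodic. Since $x_t\mapsto\chi_t$ is onto, reachability, $G$ and the behavior are preserved.

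(ii) Pad the state with zeros to dimension $n$. The matrices $\Phi_t^{t+S}=\Phi_{t+1}^{t+S}A_t$ and $\Phi_{t+1}^{t+S+1}=A_t\Phi_{t+1}^{t+S}$ have the same characteristic polynomial $a$, which is therefore independent of $t$. Now $y_{t+iS}$ equals $C_t(\Phi_t^{t+S})^ix_t$ plus a linear function of $u_t,\dots,u_{t+iS}$ with $S$-periodic coefficients. The Cayley--Hamilton theorem gives \eqref{Eq:IO}. Thus $F=a(\sigma^S)G$, and $F\sigma^s-\sigma^sF=a(\sigma^S)(G\sigma^s-\sigma^sG)$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:Count}]
The $J-M+1$ windows are distributed cyclically over $T$ phases. Every phase receives at least $mM$ of them if and only if $J\ge(mT+1)M-1$. List the scalar entries of $\ud$ in order as $v_0,v_1,\dots$. For $0\le\theta<T$, entry $(\ell,j)$ of $\Hk_M^{T,\theta}(\ud)$, counted from zero, is $v_{m(\theta+jT)+\ell}$. In each leading square submatrix, the bottom right variable occurs nowhere else. By induction on the size, each leading minor is a nonzero integer polynomial in the $v_s$.
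\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Known}]
Take $0\le\theta<T$ and move the time origin to $\theta$. The record then covers $[-\theta,J')$, where $J':=J-\theta$, and the relevant windows start at the times $jT$ with $j\ge0$. We identify row vectors acting on input windows with polynomials in $\real^{1\times m}[z]$.

(i) The behavior is a linear image of the space of pairs $(x_0,u_{[0,K)})$. It therefore suffices to show that the vectors $[x^{\rm d}_{jT};\ud_{[jT,jT+K)}]$ span that space. Suppose that $\deg\eta<K$ and
\[
\xi^\top x^{\rm d}_{jT}+(\eta(\sigma)\ud)_{jT}=0\qquad\text{whenever }jT+K\le J'.
\]
Choose a monic $a=\sum_ia_iz^i$ of degree $n$ with $a(\Phi_0^T)=0$. There is a row polynomial $b$ with $\deg b<nT$ such that every solution of \eqref{Eq:Sys} satisfies
\begin{equation}\label{Eq:CH}
\textstyle\sum_{i=0}^na_i\,\xi^\top x_{(j+i)T}=(b(\sigma)u)_{jT}.
\end{equation}
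Put $\rho(z):=a(z^T)\eta(z)+b(z)$. Then $\deg\rho<K+nT$ and
\begin{equation}\label{Eq:Rho}
(\rho(\sigma)\ud)_{jT}=0\qquad\text{whenever }j\ge0,\ (j+n)T+K\le J'.
\end{equation}
Excitation gives $\rho=0$, and comparing degrees gives $\eta=0$ and $b=0$. By \eqref{Eq:CH}, $\xi^\top x_{jT}$ now vanishes for all $j$ along every solution from rest. Reachability gives $\xi=0$.

(ii) There is a $\rho\ne0$ of degree less than $K+nT$ satisfying \eqref{Eq:Rho}. Choose distinct $\lambda_1,\dots,\lambda_n>0$ with $\rho(\lambda_i)\ne0$. Put $\mu_i:=\lambda_i^T$ and $a(z):=\prod_i(z-\mu_i)$. Division and partial fractions give
\[
\rho(z)=a(z^T)\eta(z)+b(z),\qquad
b(z)=\sum_{i=1}^n\beta_i(z)\prod_{l\ne i}(z^T-\mu_l),
\]
with $\deg\eta<K$ and $\beta_i(z)=\sum_{k<T}\beta_{i,k}z^k$. Since $b(\lambda_i)=\rho(\lambda_i)\ne0$, each $\beta_i$ is nonzero.

Let $A_t:=\operatorname{diag}(\lambda_i)$. For $t\equiv k\pmod T$ with $0\le k<T$, let the $i$-th row of $B_t$ be $\lambda_i^{k+1-T}\beta_{i,k}$. Let the first output $y^1_t$ be the sum of the states when $T\mid t$, and zero otherwise. Let all other outputs be zero. The $i$-th state satisfies
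\[
x^i_{(j+1)T}=\mu_ix^i_{jT}+(\beta_i(\sigma)u)_{jT}.
\]
The $\mu_i$ are distinct and the $\beta_i$ are nonzero, so the model is reachable at time $0$. As $A_t$ is invertible, it is reachable at all times. Its operator $G$ is nonzero and produces outputs only at multiples of $T$, so its fundamental period is $T$. Moreover, $(a(\sigma^T)y^1)_{jT}=(b(\sigma)u)_{jT}$.

Apply $\ud$, extended by zeros, and put $\varepsilon_j:=y^1_{jT}+(\eta(\sigma)\ud)_{jT}$. The state $x_0$ enters $\varepsilon_0,\dots,\varepsilon_{n-1}$ through an invertible Vandermonde matrix, so we can choose it to make them vanish. This $x_0$ arises from a state at time $-\theta$, because $A_t$ is invertible. Since $\sum_ia_i\varepsilon_{j+i}=(\rho(\sigma)\ud)_{jT}$, \eqref{Eq:Rho} gives $\varepsilon_j=0$ whenever $jT+K\le J'$. Thus the functional $w\mapsto y^1_0+(\eta(\sigma)u)_0$ annihilates every column of the data matrix. It does not annihilate $\B_{[0,K)}$: take $u=0$ and a state with nonzero sum.

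(iii) Apply the construction in (ii) with $(2n,1)$ in place of $(n,K)$. Then $\eta$ is constant, and $\sum_{i=1}^{2n}x^i_t+\eta\ud_t=0$ at every multiple $t$ of $T$ in the record. Split the diagonal model into two models with $n$ states each. At multiples of $T$, give them the first outputs $\sum_{i\le n}x^i_t+\eta u_t$ and $-\sum_{i>n}x^i_t$, and let all other outputs be zero. Both are reachable, have fundamental period $T$, and produce the same record. Their zero-input responses differ, since $(\mu_1^j)_{j=0}^n$ is not a combination of the $n$ vectors $(\mu_i^j)_{j=0}^n$ with $i>n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
We use Lemma \ref{LEM:Key}, which is proved below.

(i) For $S<T\le P$, the right-hand side of \eqref{Eq:JTS} is at most
\begin{align*}
&mn(2P^2-2P+1)+mP+(m-1)(P-2)+n(4P-1)\\
&\qquad=J_P(nP+1)-(m-1)\big(n(2P-1)-P+2\big)\ \le\ J_P(K).
\end{align*}
Call an input \emph{good} if it is $T$-p.p.e.\ of order $K+nT$ at all phases for all $T\le P$, and the conclusion of Lemma \ref{LEM:Key} holds for all $S<T\le P$. By Lemmas \ref{LEM:Count} and \ref{LEM:Key}, every input with algebraically independent entries is good. The inputs that are not good thus form a null set. This set is semialgebraic, by the Tarski--Seidenberg theorem that projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, which we take as $\pi$. See \cite[Ch.~2]{BCR} for both facts.

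Let $\ud$ be good, and let $\Sys\in\Sigma(n,P)$ have fundamental period $T$. By Lemma \ref{LEM:IO}, $T$ is accepted with some pair $(a,F)$ satisfying $F=a(\sigma^T)G$. Suppose that $S<T$ is accepted with $(\bar a,\bar F)$. Apply $\bar a(\sigma^S)$ to the equation for $T$, apply $a(\sigma^T)$ to the equation for $S$, and subtract. This gives \eqref{Eq:E}, so $E=0$. Cancelling $a(\sigma^T)$ yields $\bar a(\sigma^S)G=\bar F$. Hence $G$ commutes with $\sigma^S$, contrary to the minimality of $T$. Thus $\widehat T=T$, and Theorem \ref{THM:Known}(i) gives the column spans.

(ii) If $J<J_P(K)$, then by Lemma \ref{LEM:Count} the input fails to be $P$-p.p.e.\ of order $K+nP$ at some phase. Apply Theorem \ref{THM:Known}(ii). For the last claim, take $K=nP+1$ and apply Theorem \ref{THM:Known}(iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:FW}]
(i) The sequence $c$ satisfies the recurrence with polynomial $\operatorname{lcm}(z^T-1,z^S-1)$, which has degree $T+S-g$ and nonzero constant term. Hence $T+S-g$ consecutive zeros force $c=0$.

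(ii) Every $j\ge2$ is a sum of twos and threes, and $V_T+V_S$ is shift-invariant. It suffices to treat the intervals $[0,2T)$ and $[0,3T)$. The claim is clear if $c\in V_T$, so assume $c\notin V_T$. Then $S\nmid T$, so $g\le S/2$ and $T/g\ge3$.

The sequence $\delta_t:=c_{t+T}-c_t$ is nonzero and $S$-periodic, and its sum over $S$ consecutive times is zero. It therefore has at least two nonzero values in $[0,T)$. If $\delta_t\ne0$, then $c_t$ or $c_{t+T}$ is nonzero. This proves the case $j=2$.

Suppose that $c$ has at most two nonzero values in $[0,3T)$. By the case $j=2$, both $[0,2T)$ and $[T,3T)$ contain two of them. So $c$ vanishes on $[0,T)$ and on $[2T,3T)$. For $0\le t<T$ we obtain $\delta_t=c_{t+T}=-\delta_{t+T}$. As $\delta$ is $S$-periodic and $S<T$, the identity $\delta_{t+T}=-\delta_t$ holds for all $t$. Thus $|\delta|$ has periods $T$ and $S$, and hence period $g$. It follows that $c_{t+T}=\delta_t\ne0$ for at least $T/g\ge3$ values of $t\in[0,T)$, a contradiction.
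\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:Key}]
Treating the rows of $E$ separately, we may assume that all operators are scalar-valued. Put $d:=n(T+S)$, and list the entries of $\ud$ in order as $v_0,\dots,v_{mJ-1}$. An operator of degree at most $d$ takes the form
\[
(E\ud)_t=\textstyle\sum_{\ell=0}^{m(d+1)-1}e_\ell(t)\,v_{mt+\ell}.
\]
We call $\ell$ a \emph{level}. It is \emph{low} if $\ell<mnT$, and \emph{high} otherwise. All sequences $e_\ell$ below are $TS$-periodic, so we may regard operators as finite real vectors.

\emph{Step 1: a linear space containing $E$.}
The polynomials $z^g-1$, $(z^T-1)/(z^g-1)$ and $(z^S-1)/(z^g-1)$ are pairwise coprime. Let $V_g$, $W_T$ and $W_S$ be their kernels when evaluated at $\sigma$. These spaces are shift-invariant and have rational bases, and
\[
V_T=V_g\oplus W_T,\qquad V_S=V_g\oplus W_S,\qquad V_T+V_S=V_g\oplus W_T\oplus W_S.
\]
Write $\mathcal P(V,k)$ for the operators of degree at most $k$ with coefficient sequences in $V$. The operator in \eqref{Eq:E} belongs to
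\begin{equation}\label{Eq:Space}
\E:=\mathcal P(V_g,d)\ \oplus\ \bar a(\sigma^S)\mathcal P(W_T,nT)\ \oplus\ a(\sigma^T)\mathcal P(W_S,nS).
\end{equation}
We show that no nonzero element of $\E$ annihilates $\ud$ on $[0,J-d)$.

The three summands have coefficient sequences in $V_g$, $W_T$ and $W_S$, so no cancellation between them is possible. Nonzero elements of the second have degree at least $nS$, and those of the third have degree at least $nT$. Consequently, if $\ell$ is the highest nonzero level of $E\in\E$, then $e_\ell$ lies in
\[
V^\ell:=\begin{cases}
V_g,&\ell<mnS,\\
V_T,&mnS\le\ell<mnT,\\
V_T+V_S,&mnT\le\ell.
\end{cases}
\]
If this level is low, then $E$ lies in the sum of the first two summands of \eqref{Eq:Space}. We also record that
\begin{equation}\label{Eq:Dim}
\begin{aligned}
\textstyle\sum_\ell\dim V^\ell&=m\big[nSg+n(T-S)T+(nS+1)(T+S-g)\big]\\
&=m\big[n(T^2+S^2)+T+S-g\big].
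\end{aligned}
\end{equation}

\emph{Step 2: exceptional entries.}
Let $\F_1$ be the field generated over $\rat$ by the coefficients of $\bar a$, and $\F_2$ the field generated by those of $a$ and $\bar a$. For $k=1,2$ let
\[
Z_k:=\{\,0\le s<mJ:\ v_s\in\F_k(v_0,\dots,v_{s-1})\,\}.
\]
The field $\F_k(v_0,\dots,v_{mJ-1})$ is generated over $\rat$ by $kn+mJ-|Z_k|$ elements, and its transcendence degree is at least $mJ$. Hence
\[
|Z_1|\le n,\qquad |Z_2|\le2n,\qquad Z_1\subseteq Z_2.
\]

\emph{Step 3: allocating times to levels.}
Say that a time $t$ is \emph{erased for level $\ell$} if $\ell$ is low and $mt+\ell\in Z_1$, or if $\ell$ is high and $mt+\ell\in Z_2$. Starting at time $0$, construct consecutive intervals $I_0,I_1,\dots$, one for each level. Take $I_\ell$ as short as possible such that no nonzero element of $V^\ell$ vanishes at all times of $I_\ell$ that are not erased for $\ell$. Such an interval exists because $Z_2$ is finite.

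Let $z_\ell$ be the number of times of $I_\ell$ erased for $\ell$. The index $mt+\ell$, with $t\in I_\ell$, increases strictly with $t$ across all the intervals. So the $z_\ell$ sum to at most $2n$, and their sum over the low levels is at most $n$.

Suppose that every nonzero element of $V^\ell$ has more than $z_\ell$ nonzero values in every interval of length $f$. Then $|I_\ell|\le f$, since otherwise the first $f$ times of $I_\ell$ would suffice. Periodicity at the low levels and Lemma \ref{LEM:FW} at the high levels therefore give
\begin{align*}
|I_\ell|&\le\dim V^\ell+z_\ell T&&\text{for all }\ell,\\
|I_\ell|&\le(z_\ell+1)T=\dim V^\ell+z_\ell T-(S-g)&&\text{if $\ell$ is high and }z_\ell\ge1.
\end{align*}
If some high level has $z_\ell\ge1$, then $\sum_\ell(|I_\ell|-\dim V^\ell)\le2nT-(S-g)$. Otherwise this sum is at most $nT$, which is smaller still. By \eqref{Eq:Dim} and \eqref{Eq:JTS},
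\[
\textstyle\sum_\ell|I_\ell|\le m\big[n(T^2+S^2)+T+S-g\big]+2nT-(S-g)\le J-d.
\]
Thus all the intervals lie in $[0,J-d)$.

\emph{Step 4: elimination.}
Let $t_1<\dots<t_q$ be the times in these intervals that are not erased for their own level, and let $\ell_1\le\dots\le\ell_q$ be their levels. For $0\le i\le q$ define
\[
\E_i:=\{E\in\E:\ e_{\ell_j}(t_j)=0\text{ for all }j>i\},
\]
so that $\E_q=\E$. Let $\ell$ be the highest nonzero level of a nonzero $E\in\E_i$. By Steps 1 and 3, $e_\ell(t_j)\ne0$ for some $j$ with $\ell_j=\ell$. This forces $j\le i$. Hence $\E_0=\{0\}$, and for $i\ge1$ the elements of $\E_i$ vanish at all levels above $\ell_i$.

It follows that $\E_i$ has a basis with entries in $\F$, where $\F:=\F_1$ if $\ell_i$ is low and $\F:=\F_2$ otherwise. Indeed, $\E_i$ is cut out by rational equations from $\E$, which has a basis over $\F_2$. If $\ell_i$ is low, it is cut out by the same equations from the sum of the first two summands of \eqref{Eq:Space}, which has a basis over $\F_1$.

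We prove by induction on $i$ that
\begin{equation}\label{Eq:Ind}
E\in\E_i\ \text{ and }\ (E\ud)_{t_j}=0\text{ for all }j\le i\qquad\Longrightarrow\qquad E=0.
\end{equation}
The case $i=0$ is done. Suppose that \eqref{Eq:Ind} holds for $i-1$ and that $E\ne0$ violates it for $i$. Then $E\notin\E_{i-1}$, so after scaling, $E$ solves the linear system
\[
E\in\E_i,\qquad e_{\ell_i}(t_i)=1,\qquad (E\ud)_{t_j}=0\quad(j<i).
\]
The solution is unique, because the induction hypothesis applies to the difference of two solutions. Put $s:=mt_i+\ell_i$. On $\E_i$, these equations involve only entries of $\ud$ with index at most $mt_j+\ell_i<s$. The system thus has coefficients in the field $\F(v_0,\dots,v_{s-1})$, and so does its unique solution. The remaining equation $(E\ud)_{t_i}=0$ now reads
\[
v_s=-\textstyle\sum_{\ell<\ell_i}e_\ell(t_i)\,v_{mt_i+\ell}\ \in\ \F(v_0,\dots,v_{s-1}).
\]
So $t_i$ is erased for level $\ell_i$, a contradiction. This proves \eqref{Eq:Ind}, and the case $i=q$ proves the lemma.
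\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP:Cert}]
(i) Each row of the operator in \eqref{Eq:E} has degree at most $n(T+S)$ and coefficient sequences in $V_T+V_S$. Joint excitation gives $E=0$, and we conclude as in the proof of Theorem \ref{THM:Main}(i).

(ii) Let $S<T\le P$. We show that $\ud$ is $(T,S)$-exciting of order $M$. For $1\le j\le mh$ and $0\le k<M$, the window of length $M$ starting at $jM-1-k$ lies in the record and contains exactly one pulse, at offset $k$. Suppose that $E$ annihilates all these windows, and let $e$ be its coefficient sequence for offset $k$ and one input channel. Then $j\mapsto e(jM-1-k)$ lies in $V_T+V_S$ and has $h\ge T+S-1$ consecutive zeros. It vanishes by Lemma \ref{LEM:FW}(i). The prime $M>P$ is coprime to $TS$, so $e=0$.

Joint excitation of order $M$ implies that of every lower order, so (i) applies. Taking operators supported on one residue class shows that $\ud$ is also $T$-p.p.e.\ of order $M$ at all phases, for all $T\le P$. Theorem \ref{THM:Known}(i) completes the proof.
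\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Index}]
(i) The true phase is retained by \eqref{Eq:Span}. Take $a$ and $F$ from Lemma \ref{LEM:IO}, and put $F_t:=[F_{t,0},\dots,F_{t,nT}]$. Suppose that \eqref{Eq:Index} holds for both $\theta$ and $\theta'$. The polynomial $a$ does not depend on the phase, so subtracting the two instances of \eqref{Eq:IO} eliminates the output:
\[
(F_{\theta+t}-F_{\theta'+t})\,u_{[t,t+nT+1)}=0,\qquad0\le t\le T-2.
\]
The sequence $t\mapsto F_{\theta+t}-F_{\theta'+t}$ is nonzero, because the least period of $F$ is $T$. It is $T$-periodic and sums to zero over a period, so it cannot vanish for all $0\le t\le T-2$. Thus $\mathcal A_{\theta,\theta'}$ lies in the kernel of a nonzero linear map. Outside the union of these subspaces, at most one phase is retained.

(ii) Take $A_t=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i>0$, and let all entries of $B_t$ be one. Let the first output be the sum of the states when $T\mid t$, and let all other outputs be zero. As before, this system is reachable with fundamental period $T$. For $\theta_*\equiv1$ and $\theta_*\equiv2\pmod T$, the output can be nonzero only at the online times $T-1+jT$ and $T-2+jT$, respectively. In each case exactly $n$ of these times lie in $[0,N_{\rm w}-1)$.

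Let $u$ be the input that the procedure applies when it observes only zero outputs. For either phase, the initial state enters the $n$ relevant outputs through an invertible matrix, namely a Vandermonde matrix times a diagonal one. It can thus be chosen to make them all zero under $u$. The procedure then sees the same data for two different phases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Perf}]
By Theorems \ref{THM:Main} and \ref{THM:Index}, $\widehat T=T$ and $\widehat\theta=\theta_*$, and the data matrix used at time $t$ spans the behavior on the online interval $[t-L,t+N)$. The rest is the argument of \cite{Li,Fiedler}. Put $\Psi:=[U_{\rm p};U_{\rm f};Y_{\rm p}]$. If $\Psi\gamma=0$, then $\gamma$ describes a zero-input response that vanishes for $L$ steps. Since $L$ bounds the lag, $Y_{\rm f}\gamma=0$. Hence $Y_{\rm f}=Y_{\rm f}\Psi^\dagger\Psi$.

For any $u^*$, the measured past followed by the true response to $u^*$ is a trajectory, so it is represented by some $\gamma$. Moreover, every $\gamma$ with $\Psi\gamma=[u_{\rm p};u^*;y_{\rm p}]$ gives the same value $Y_{\rm f}\gamma=Y_{\rm f}\Psi^\dagger[u_{\rm p};u^*;y_{\rm p}]$. The three constraints therefore define the same pairs $(u^*,y^*)$. The cost and the remaining constraints are common to the three problems.
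\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP:Short}]
The claim about almost every offline input is Lemma \ref{LEM:Count}. Let $T$ be the fundamental period. By Theorem \ref{THM:Known}(i) and the preceding argument with $N=1$, the candidate $(T,\theta_*)$ is satisfied by every trajectory.

Fix a phase $\theta_*$ and a candidate $(S,\theta)$, and write $G$, $a$, $F$ for the plant in the online clock. The recursion \eqref{Eq:Cand} is a model of period $S$ whose state $w_{[t-L,t)}$ has dimension $\bar n:=(m+p)L$. Let $\bar G$ be its input-output operator, and take $\bar a$ and $\bar F$ from Lemma \ref{LEM:IO}(ii) with $\bar n$ in place of $n$. The operator
\[
E:=\bar a(\sigma^S)F-a(\sigma^T)\bar F=\bar a(\sigma^S)a(\sigma^T)(G-\bar G)
\]
has degree at most $(n+\bar n)P$ and does not depend on the warm-up data.

If the candidate survives the warm-up, then $w_{[L,N'_{\rm w})}$ is a trajectory of both models, so $(Eu)_t=0$ for $L\le t<L+2P$. The coefficient sequences of $E$ are annihilated by $(\sigma^T-1)(\sigma^S-1)$, so a nonzero one cannot vanish at $2P$ consecutive times. If $E\ne0$, these equations therefore confine $u$ to a proper subspace. We exclude these subspaces for all of the finitely many triples $(\theta_*,S,\theta)$.

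For every other input, a surviving candidate has $E=0$, and so $\bar G=G$. Then every trajectory of the plant from rest satisfies \eqref{Eq:Cand}, and by reachability so does every trajectory. Iterating \eqref{Eq:Cand} from the measured past therefore returns the true response to any future input.
\end{proof}

\end{document}
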